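\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the worst-case complexity of higher-order extrapolation in primal--dual interior-point methods for quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One factorization and $p$ solves give the first $p$ derivatives of the barrier trajectory of a convex quadratic program with $m$ inequality constraints. Locally, these derivatives give convergence of any order below $p+1$. Globally, the known bounds for extrapolation methods are no better than the $O(\sqrt m\log(1/\varepsilon))$ iterations of Newton's method, however large $p$ is. It is shown that the gain from order $p$ is a factor $\Theta(\log p)$. Expanding the trajectory in the variable $\mu^{10\sqrt m}$, where $\mu$ is the barrier parameter, gives a method that needs $O(\sqrt m\log(1/\varepsilon)/\log p)$ factorizations and no corrector steps, and that tolerates inexact solves. A matching lower bound is proved for all orders up to a constant fraction of $m$ and for $\log(1/\varepsilon)\le m^{1/4}$. It holds for extrapolation from points on the trajectory, even if the derivatives are combined with weights chosen with full knowledge of the solution. A second lower bound shows that nonlinear extrapolation rules with unlimited memory gain at most a factor $O(\log m)$ when $(p+1)\log(1/\varepsilon)\le\sqrt m$.

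\medskip\noindent
\textbf{Key words.} interior-point methods, extrapolation methods, higher-order methods, iteration complexity, lower bounds, quadratic programming

\smallskip\noindent
\textbf{AMS subject classifications.} 90C20, 90C51, 90C60, 30B40
\end{abstract}

\section{Introduction}

This work determines how much a trajectory-following interior-point method gains, in the worst case, from derivatives of high order. The problems considered are convex quadratic programs
\begin{equation}\label{eq:qp}
\begin{aligned}
\operatorname*{minimize}_{x\in\mathbb R^n}\quad& f(x)\\
\text{subject to}\quad& c_\I(x)\ge0,\quad c_\E(x)=0.
\end{aligned}
\end{equation}
Here $f$ is quadratic with Hessian $H\succeq0$, the functions $c_\I$ and $c_\E$ are affine with Jacobians $A_\I$ and $A_\E$, and $m$ is the number of inequality constraints.

\subsection{Notation}

A primal--dual point is written $w=(x,\lambda,\lambda_\E)$, where $\lambda\in\mathbb R^m$ contains the multipliers of the inequalities. With $w$ we associate the slacks $s=c_\I(x)$ and the vector $z=(s,\lambda)$. For a direction $\Delta w$, we put $\Delta s=A_\I\Delta x$. Subscripts and accents on $w$ carry over to its parts. The matrices $S$ and $\Lambda$ are diagonal with diagonals $s$ and $\lambda$, and $e$ is a vector of ones. Products, quotients and logarithms of vectors are componentwise, and $\norm{\cdot}$ is the Euclidean norm. The barrier parameter is to be reduced by a factor $\varepsilon\in(0,1)$, and $L\triangleq\ln(1/\varepsilon)$. All implied constants are absolute.

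\subsection{Interior-point methods}

The perturbed optimality conditions of \eqref{eq:qp} are $z>0$ and
\[
0=F^\mu(w)\triangleq\begin{pmatrix}\nabla f(x)-A_\I^T\lambda-A_\E^T\lambda_\E\\ S\lambda-\mu e\\ c_\E(x)\end{pmatrix}.
\]
Their solutions $w(\mu)$ for $\mu>0$ form the barrier trajectory \cite{FM68}. The Jacobian of $F^\mu$ is denoted by $J_F$. Let $\W$ be the affine set on which the first and third blocks vanish, and let
\[
\N(\mu)\triangleq\{w\in\W: z>0,\ \norm{S\lambda-\mu e}\le\mu/20\}.
\]
One Newton step leads from $\N(\mu)$ to $\N(\mu_+)$ for $\mu_+=(1-1/(10\sqrt m))\mu$. This is the short-step method, which needs $O(\sqrt m\,L)$ factorizations of $J_F$; see \cite{KMY89,MA89}, where the construction of a starting point is also described.

\subsection{Extrapolation methods}

A factorization usually costs much more than a solve with the factors, and each additional solve gives one more derivative of a trajectory through the current point. Heeman and Forsgren \cite{HF25} have shown, for nonlinear programs with a regular solution, that Taylor extrapolation of order $p$ gives local convergence of any order below $p+1$. They conclude by asking for complexity theory beyond order two, with quadratic programming in view. They also ask how errors in the solves propagate through the terms.

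Some complexity bounds for higher orders are available. The power series method of Monteiro, Adler and Resende \cite{MAR90} needs $O((\sqrt m\,L)^{1+1/p})$ iterations, with $L$ there being the input length. Hung and Ye \cite{HY96} obtain $O(m^{(p+1)/(2p)}L)$ in a wide neighborhood. Higher-order methods for complementarity problems are analyzed in \cite{SWM98,LP06}. In these works, a high order compensates for a wider neighborhood or the absence of centering, or it improves the local rate. None of the bounds falls below $\sqrt m\,L$.

The terms of the expansion need not be added with their Taylor weights. Optimized weights for the correctors in Mehrotra's method \cite{Meh92} are used in \cite{JW99,CG08}. Changes of parameter are considered in \cite{KLSW89}, and roots of $\mu$ are used as the parameter to obtain fast local convergence on degenerate problems \cite{SWM98,MST26}. Extrapolation from several earlier points goes back to \cite{FM68}. The lower bounds in \cite{TY96,DNT08,ABGJ18} concern Newton steps or polygonal curves that stay near the trajectory. They do not cover a step that may end anywhere in the span of $p$ derivatives.

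Two things are shown in this work. First, a suitable choice of weights, depending only on $m$ and $p$, reduces the number of factorizations to
\[
O\bigl(\sqrt m\,L/\log p\bigr),
\]
and residuals of size $\mu/p^{O(1)}$ in the complementarity rows of the solves do no harm (Theorem~\ref{thm:upper}). Second, for extrapolation from points on the trajectory, no choice of weights improves this bound by more than a constant factor (Theorem~\ref{thm:linear} and Corollary~\ref{cor:tight}). Nonlinear rules, such as componentwise Pad\'e approximation, are also limited to a logarithmic gain (Theorem~\ref{thm:nonlinear}).

These results are about extrapolation, and they do not bound other uses of a factorization. Indeed, Jiang, Kyng and Z\"ocklein \cite{JKZ26} have recently solved linear programs with a logarithmic number of matrix inversions, by applying a randomized coordinate method to a fixed-point equation. The lower bounds below show that nothing comparable can be obtained for \eqref{eq:qp} by extrapolating the trajectory.

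Two ideas are taken from elsewhere. Continuing a function along a thin region by composing it with a map of the disk is classical, and we use it in the manner of Barvinok \cite[Sec.~2.2]{Bar16}; see \cite{Tre20} for the limits of such continuation for general analytic functions. The view of a monotone complementarity problem as a network of nonexpansive gates is close to that in \cite{FMP00}. The smoothed absolute value that acts as our gate also underlies \cite{JKZ26}.

In section~\ref{sec:traj}, the trajectories are continued to complex parameters. The extrapolation step is defined in section~\ref{sec:step}, and its complexity is derived in section~\ref{sec:upper}. The hard problems are constructed in section~\ref{sec:hard} and used for the lower bounds in section~\ref{sec:lower}.

\section{Trajectories}\label{sec:traj}

In this section, we show that $w$ is an analytic function of the products $S\lambda$ on a complex neighborhood of the whole barrier trajectory. The following is assumed throughout.

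\begin{assumption}\label{asm}
The matrix $A_\E$ has full row rank, the null spaces of $H$, $A_\I$ and $A_\E$ intersect only in zero, and $\W$ contains a point with $z>0$.
\end{assumption}

It is standard that $w(\mu)$ then exists for all $\mu>0$ \cite{KMY89,MA89}. Every real or complex direction $\Delta w$ of $\W$ satisfies
\begin{equation}\label{eq:mono}
\Delta s^*\Delta\lambda=\Delta x^*H\Delta x\ge0 .
\end{equation}
By Assumption~\ref{asm}, it follows that $\Delta z=0$ implies $\Delta w=0$, and that $J_F(w)$ is nonsingular when $z>0$. Moreover, for $\omega>0$ there is at most one $w\in\W$ with $z>0$ and $S\lambda=\omega$. Indeed, two such points satisfy $(s_i-s_i')(\lambda_i-\lambda_i')=-\omega_i(s_i-s_i')^2/(s_is_i')$, so \eqref{eq:mono} forces $z=z'$.

\begin{lemma}\label{lem:tube}
Let $\mathcal B(\mu)\triangleq\{\omega\in\mathbb C^m:\norm{\omega/\mu-e}<3/8\}$. There is an analytic map $W$ from $\bigcup_{\mu>0}\mathcal B(\mu)$ to the complexification of $\W$ such that, for $\omega\in\mathcal B(\mu)$, the point $w=W(\omega)$ satisfies $S\lambda=\omega$ and
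\begin{equation}\label{eq:near}
\norm{z/z(\mu)-e}\le\tfrac43\norm{\omega/\mu-e}<\tfrac12 .
\end{equation}
If $\omega$ is real, then $w$ is real and $z>0$.
\end{lemma}

\begin{proof}
Fix $\mu$. For $y\in\mathbb C^m$, a solve with $J_F(w(\mu))$ gives the unique direction $\Delta w$ of $\W$ for which $\xi=\Delta s/s(\mu)$ and $\eta=\Delta\lambda/\lambda(\mu)$ satisfy $\xi+\eta=y$. By \eqref{eq:mono},
\begin{equation}\label{eq:split}
\norm{\xi}^2+\norm{\eta}^2\le\norm y^2 .
\end{equation}
The point $w(\mu)+\Delta w$ has products $\omega$ exactly when $y$ is a fixed point of $y\mapsto\omega/\mu-e-\xi\eta$. By \eqref{eq:split} and the Cauchy--Schwarz inequality, $\norm{\xi\eta}\le\norm y^2/2$ and
\[
\norm{\xi\eta-\xi'\eta'}=\tfrac12\norm{(\xi-\xi')(\eta+\eta')+(\xi+\xi')(\eta-\eta')}\le\tfrac12\norm{y-y'}\,\norm{y+y'} .
\]
For $\omega\in\mathcal B(\mu)$, the map is therefore a contraction of the ball $\norm y\le1/2$ into itself, with constant $1/2$. Its fixed point is a uniform limit of polynomials in $\omega$ with real coefficients, so it is analytic, and real for real $\omega$. It satisfies $\norm y\le\norm{\omega/\mu-e}+\norm y/4$. This gives \eqref{eq:near}, and hence positivity in the real case.

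If two of the balls meet, their intersection is convex and invariant under conjugation, so it contains an open subset of $\mathbb R^m$. The two definitions of $W$ agree on that subset by uniqueness. They agree on the whole intersection by the identity theorem.
\end{proof}

The next lemma compares distant points of this neighborhood.

\begin{lemma}\label{lem:far}
If $\omega\in\mathcal B(\mu')$ and $w=W(\omega)$, then for every $\mu>0$,
\[
\norm{z/z(\mu)-e}\le\tfrac32\exp\bigl(\sqrt m\,\lvert\ln(\mu'/\mu)\rvert\bigr).
\]
\end{lemma}

\begin{proof}
The derivative of $\ln z(\mu)$ with respect to $\ln\mu$ is the pair $(\xi,\eta)$ that belongs to $y=e$. By \eqref{eq:split}, $\norm{\ln(z(\mu')/z(\mu))}\le\ell\triangleq\sqrt m\,\lvert\ln(\mu'/\mu)\rvert$. The exponential series gives $\norm{z(\mu')/z(\mu)-e}\le\exp(\ell)-1$, and \eqref{eq:near} gives $\norm{(z-z(\mu'))/z(\mu)}\le\exp(\ell)/2$. The result follows by adding the two bounds.
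\end{proof}

In particular, the barrier trajectory is analytic in a sector of opening $\Theta(1/\sqrt m)$ around the positive real axis. A Taylor series in $\mu$ can use only a small disk inside this sector. Raising $\mu$ to a power of order $\sqrt m$ opens the sector to a half-plane, and a disk in the half-plane reaches all the way to the origin. This is the idea behind the step defined next.

\section{Extrapolation step}\label{sec:step}

Let $p\ge70$, and put
\[
\alpha\triangleq\frac1{10\sqrt m},\qquad \sigma\triangleq\frac{4\ln p}{p}\le\frac14,\qquad
\tau(t)\triangleq\frac{1-(1-(1-\sigma)t)^\alpha}{1-\sigma^\alpha}=\sum_{q\ge1}\tau_qt^q .
\]
The coefficients are positive and add up to one. They are given by
\[
\tau_1=\frac{\alpha(1-\sigma)}{1-\sigma^\alpha},\qquad \tau_{q+1}=(1-\sigma)\frac{q-\alpha}{q+1}\,\tau_q .
\]
Given $w\in\N(\mu)$, let $\mu_+\triangleq\sigma^\alpha\mu$ and $r\triangleq S\lambda-\mu_+e$. For $q=1,\dots,p$, compute a direction $w_q$ from
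\begin{equation}\label{eq:rec}
J_F(w)\,w_q=\begin{pmatrix}0\\ -\tau_qr-\sum_{i=1}^{q-1}s_i\lambda_{q-i}+\delta_q\\0\end{pmatrix}.
\end{equation}
Here $s_i=A_\I x_i$ and $\lambda_i$ are the parts of the direction $w_i$, and $\delta_q\in\mathbb R^m$ is the residual of the solve, which is zero if the solve is exact. The extrapolated point is
\begin{equation}\label{eq:step}
w_+\triangleq w+w_1+\dots+w_p .
\end{equation}
Its cost is one factorization, $p$ solves and products with $A_\I$, and $O(p^2m)$ further operations.

The choice $\tau(t)=t$ gives the usual Taylor terms $\tilde w_q$, as in \cite{HF25}. Thus the only change is that the residual $r$ is spread over all the right-hand sides. By composition of power series, the step with exact solves equals $\sum_{q\le p}\gamma_q\tilde w_q$, where $\gamma_q\in[0,1]$ is the sum of the coefficients of $\tau(t)^q$ up to degree $p$.

\begin{lemma}\label{lem:step}
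If $w\in\N(\mu)$ and $\norm{\delta_q}\le\mu_+/(100p^4)$ for all $q$, then $w_+\in\N(\mu_+)$.
\end{lemma}

\begin{proof}
Let $R\triangleq(1-\sigma/2)/(1-\sigma)$, and for complex $t$ with $|t|\le R$ define
\[
\omega(t)\triangleq S\lambda-\tau(t)r+\sum_{q=1}^p\delta_qt^q,\qquad \nu\triangleq1-(1-\sigma)t,\qquad \hat\mu\triangleq\mu|\nu|^\alpha .
\]
Since $|\nu-1|\le1-\sigma/2$, we have $\sigma/2\le|\nu|\le2$ and $\lvert\arg\nu\rvert<\pi/2$.

We first show that $\omega(t)\in\mathcal B(\hat\mu)$. By the definitions,
\begin{equation}\label{eq:three}
\frac{\omega(t)}{\hat\mu}-e=\Bigl(\frac{\nu^\alpha}{|\nu|^\alpha}-1\Bigr)e+\frac{\nu^\alpha-\sigma^\alpha}{|\nu|^\alpha(1-\sigma^\alpha)}\Bigl(\frac{S\lambda}\mu-e\Bigr)+\frac1{\hat\mu}\sum_{q=1}^p\delta_qt^q .
\end{equation}
The first term has norm at most $\sqrt m\,\alpha\pi/2=\pi/20$. For the second, $\sigma/2\le|\sigma/\nu|\le2$ gives
\[
|1-(\sigma/\nu)^\alpha|\le\alpha\pi/2+\bigl|1-|\sigma/\nu|^\alpha\bigr|\le\alpha\pi/2+\alpha+(1-\sigma^\alpha).
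\]
As $1-\sigma^\alpha\ge1-4^{-\alpha}\ge\alpha$, the second term has norm at most $(2+\pi/2)/20$. For the third, $R\le1+2\sigma/3$ gives $R^p\le p^3$, and $\hat\mu\ge\mu_+/2$, so its norm is at most $1/50$. The norm of \eqref{eq:three} is therefore less than $0.36<3/8$.

By Lemma~\ref{lem:tube}, $\hat w(t)\triangleq W(\omega(t))$ is analytic on $|t|\le R$, and $\hat w(0)=w$ by uniqueness. Comparing coefficients in $\hat s(t)\hat\lambda(t)=\omega(t)$ gives \eqref{eq:rec}. Hence $w_1,\dots,w_p$ are Taylor coefficients of $\hat w$, and we use the notation $w_q$ for $q>p$ as well.

Since $\lvert\ln(\hat\mu/\mu_+)\rvert\le\alpha\ln(2/\sigma)$, Lemma~\ref{lem:far} gives
$\norm{\hat z(t)/z(\mu_+)-e}\le\frac32(2/\sigma)^{1/10}$ on the disk. Using Cauchy's estimate together with $1/R\le1-\sigma/2$ and $2/\sigma\le p/8$, we obtain
\[
\sum_{q>p}\norm{z_q/z(\mu_+)}\le\frac32\Bigl(\frac2\sigma\Bigr)^{11/10}\exp(-\sigma p/2)\le\frac3{16}\,p^{-9/10}<\frac1{200}.
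\]
Also $\omega(1)=\mu_+e+\sum_q\delta_q$, so $\norm{\hat z(1)/z(\mu_+)-e}<1/200$ by \eqref{eq:near}. Thus $(\xi,\eta)\triangleq z_+/z(\mu_+)-e$ has norm at most $1/100$. It follows that $z_+>0$ and $\norm{S_+\lambda_+/\mu_+-e}=\norm{\xi+\eta+\xi\eta}\le1/20$. Finally, $w_+\in\W$ by \eqref{eq:rec}.
\end{proof}

The proof also accounts for the propagation of errors. The computed terms are the exact Taylor coefficients of a nearby trajectory, and the residuals are amplified by at most a power of $p$.

\section{Complexity of extrapolation step}\label{sec:upper}

Lemma~\ref{lem:step} can be applied repeatedly, which gives the following method.

\begin{algorithm}[Reparameterized extrapolation method]\label{alg}\leavevmode
\begin{enumerate}
\item Input: $p\ge70$, $\varepsilon\in(0,1)$, $\mu_0>0$ and $w\in\N(\mu_0)$. Set $\mu=\mu_0$.
\item Iteration: while $\mu>\varepsilon\mu_0$, factorize $J_F(w)$, compute $w_+$ from \eqref{eq:rec} and \eqref{eq:step} with $\norm{\delta_q}\le\mu_+/(100p^4)$, and replace $(w,\mu)$ by $(w_+,\mu_+)$.
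\item Output: $w$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} stops after
\[
\biggl\lceil\frac{10\sqrt m\,L}{\ln\bigl(p/(4\ln p)\bigr)}\biggr\rceil
\]
iterations, each with one factorization and $p$ solves. The output is feasible, and its objective value is within $1.05\,m\varepsilon\mu_0$ of the optimal value.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $w\in\N(\mu)$ throughout. Each iteration decreases $\ln\mu$ by $\alpha\ln(1/\sigma)$. By weak duality, the error in the objective is at most $s^T\lambda\le(m+\sqrt m/20)\mu$.
\end{proof}

No inner minimization is needed, and neither strict complementarity nor uniqueness of the solution is assumed. The number of extrapolation steps is unchanged if $w_+$ is replaced by any other point of $\N(\mu_+)$, such as $w(\mu_+)$.

\section{Problems that resist extrapolation}\label{sec:hard}

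In this section, we construct a trajectory along which $\Omega(\sqrt m\,L/\log P)$ events take place one after another. No $P$ values or derivatives taken before an event suffice to extrapolate past it.

\subsection{Construction}

The problems have no equality constraints. Their slacks come in pairs $(u,v)$, and the objective is the sum of the products $uv$ over all pairs. We call $a\triangleq(u-v)/2$ the \emph{input} and $b\triangleq(u+v)/2$ the \emph{output} of a pair. The objective is convex if every direction satisfies
\begin{equation}\label{eq:convex}
\sum_{\text{pairs}}\Delta u\,\Delta v=\sum_{\text{pairs}}(\Delta b^2-\Delta a^2)\ge0 .
\end{equation}
Suppose that $u,v>0$ and $uv=\mu$ for every pair or, equivalently, that
\begin{equation}\label{eq:gate}
b=\sqrt{a^2+\mu}.
\end{equation}
Then $F^\mu=0$ holds with $v$ as the multiplier of $u\ge0$ and $u$ as the multiplier of $v\ge0$. So \eqref{eq:gate} describes the barrier trajectory.

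As an example, take $N$ pairs with input zero, let $\theta$ be the mean of their outputs, and add one pair with input $\sqrt N(\theta-1)$. The outputs are the variables, and \eqref{eq:convex} holds. On the trajectory, the last output is $(N(\sqrt\mu-1)^2+\mu)^{1/2}$, which has branch points at $\mu=(1\pm\mathrm i/\sqrt N)^{-2}$. The opening of the sector in section~\ref{sec:traj} is therefore optimal up to a constant factor. The ordinary Taylor series at $\mu=1$ has radius of convergence $O(1/\sqrt m)$.

For the main construction, let $m$ be even and larger than a suitable absolute constant. Let $5\le L\le m^{1/4}$, and let $P$ be an integer with $2\le P\le m/5$. Put
\begin{gather*}
d\triangleq\lceil2\log_2P\rceil+5,\qquad \rho\triangleq\sqrt{d/(d+1)},\qquad h\triangleq2^{-6P},\qquad G\triangleq\sqrt m/2,\\
t_j\triangleq(1-200d/G)^j,\qquad C_j\triangleq G(t_{j-1}-t_j)=200d\,t_{j-1}.
\end{gather*}
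Since $m$ is large, $200d/G\le1/2$. Let $K$ be the largest index with $t_K\ge3\sqrt\varepsilon$. From $\exp(-2y)\le1-y\le\exp(-y)$ on $[0,1/2]$ and $L/2-\ln3\ge L/4$, we get
\begin{equation}\label{eq:K}
K\le\frac{\sqrt m\,L}{800d},\qquad K+1\ge\frac{\sqrt m\,L}{3200d}.
\end{equation}

There are five kinds of pairs. The variables $x$ are the numbers $v_1,\dots,v_K$ below and the outputs of all pairs other than the buckets.
\begin{enumerate}
\item The \emph{clock} consists of $N$ pairs with input zero. The mean of their outputs is denoted by $\theta$.
\item The \emph{buckets} are pairs $(u_j,v_j)$, $j=1,\dots,K$, with $u_j=v_j-v_{j-1}+C_j$, where $v_0\triangleq G(1-\theta)$. The \emph{signal} of bucket $j$ is
\[
y_j\triangleq(v_{j-1}-v_j)/2=(C_j-u_j)/2 .
\]
\item Each bucket $j$ has a \emph{chain} of $d+1$ pairs, with inputs $a_{j,0}=y_j$ and $a_{j,l}=\rho(b_{j,l-1}-\theta)$ for $l=1,\dots,d$.
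\item If $P\le m^{1/4}$, each bucket $j$ has a \emph{local bank} of $P$ pairs, with inputs $\sqrt{ih}\,y_j$ for $i=0,\dots,P-1$. Their outputs are denoted by $g_i$, with $j$ understood. If $P>m^{1/4}$, there is instead one \emph{global bank} of $P-1$ pairs, with constant inputs $1/\sqrt{ih}$ for $i=1,\dots,P-1$. In that case, $g_i$ denotes $\sqrt{ih}$ times the $i$th output, and $g_0\triangleq1$.
\item There are $K$ \emph{probes}, which are pairs with input zero. They are used only in Theorem~\ref{thm:nonlinear}.
\end{enumerate}
By \eqref{eq:K}, there are at most $m/4$ pairs outside the clock. We choose $N\ge m/4$ so that the total number is $m/2$.

Informally, $v_0$ grows as $\mu$ decreases and fills the buckets one at a time, with $v_j$ being the overflow of bucket $j$. A chain squares a small signal $d$ times but lets a large signal pass. A bank imitates the very small output that the chain produces before its bucket starts to fill.

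\begin{lemma}\label{lem:convex}
The problem is convex and satisfies Assumption~\ref{asm}. In the case of a global bank, this remains true if the input of each probe $j$ is either zero or of the form $\pm\frac12\bigl(b_{j,d}-\theta-\sum_i\gamma_ig_i\bigr)$, where $\gamma$ may depend on $j$ and $\norm\gamma_1\le1/m$.
\end{lemma}

\begin{proof}
We bound the contributions to \eqref{eq:convex} from below. The clock contributes at least $N\Delta\theta^2$. Since $2\Delta u_j\Delta v_j=\Delta u_j^2+\Delta v_j^2-\Delta v_{j-1}^2$, the buckets contribute at least $2\sum_j\Delta y_j^2-G^2\Delta\theta^2/2$. By the Cauchy--Schwarz inequality, $\Delta a_{j,l}^2\le\Delta b_{j,l-1}^2+d\,\Delta\theta^2$. Chain $j$ therefore contributes at least $\Delta b_{j,d}^2-\Delta y_j^2-d^2\Delta\theta^2$. A local bank contributes at least $-\Delta y_j^2$, because $\sum_iih\le1$. The global bank contributes at least $\norm{\Delta g}^2$. A probe with input zero contributes a nonnegative amount, and a modified probe contributes at least $-\Delta b_{j,d}^2-\Delta\theta^2-\norm{\Delta g}^2/m^2$.

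The total is at least $(N-m/8-K(d^2+1))\Delta\theta^2$, which is nonnegative by \eqref{eq:K} and $d=O(\log m)$. The slacks determine $x$, so $A_\I$ has full column rank. Finally, the conditions $u,v>0$ and $uv=\mu$ can be met for one pair after another in the order listed. This gives a point of $\W$ with $z>0$.
\end{proof}

\subsection{Behavior of the trajectory}

On the trajectory, $\theta=\sqrt\mu$ and
\[
v_j=T(v_{j-1}-C_j),\qquad T(y)\triangleq\tfrac12\bigl(y+\sqrt{y^2+4\theta^2}\bigr).
\]
The function $T$ is increasing and $1$-Lipschitz. It satisfies $y\le T(y)\le\max\{y,0\}+\theta$, and $T(V-\theta^2/V)=V$ for $V>0$. For $\mu\in(0,1]$, define the \emph{front} $\phi(\mu)$ as the least $j\in\{0,\dots,K\}$ with $v_j\le\theta$. If there is no such index, put $\phi(\mu)=K+1$.

\begin{lemma}\label{lem:front}
We have $\phi(1)=0$, and $\phi(\mu)=K+1$ for $\mu\le\varepsilon$. For $\mu\in(0,1]$ and $1\le j\le K$,
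\begin{align}
|y_j|&\le\theta/2&&\text{if }j>\phi(\mu),\label{eq:quiet}\\
y_j&\ge\max\{25d\,\theta,\sqrt\varepsilon\}&&\text{if }j<\phi(\mu).\label{eq:loud}
\end{align}
\end{lemma}

\begin{proof}
At $\mu=1$, $v_0=0$. From $T(y)\ge y$ we get $v_j\ge G(t_j-\theta)$, which exceeds $\theta$ for all $j\le K$ when $\theta\le\sqrt\varepsilon$.

Next we prove \eqref{eq:quiet}. We always have $v_j\le v_{j-1}+\theta$, so $y_j\ge-\theta/2$. For $j=\phi(\mu)+1$, we have $y_j\le v_{j-1}/2\le\theta/2$. Since $C_{j+1}\le C_j$,
\[
2y_{j+1}=T(v_{j-1}-C_j)-T(v_j-C_{j+1})\le\max\{2y_j,0\},
\]
so the upper bound persists for all larger $j$.

To prove \eqref{eq:loud}, let $i$ be the least index with $t_i\le\theta/2$, so that $t_i\ge\theta/4$. Put $V_l\triangleq\theta+G(t_l-t_i)^2/t_l$. Then $V_0\ge G(1-2t_i)\ge v_0$ and $V_l\ge\theta+t_l-2t_i\ge t_l$. Hence
\[
V_{l-1}-C_l=V_l-\frac{200d\,t_i^2}{t_l}\le V_l-\frac{\theta^2}{V_l}.
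\]
By induction, $v_l\le V_l$ for all $l\le K$. As $V_i=\theta$, this gives $\phi(\mu)\le i$ if $i\le K$, and the same inequality is trivial if $i>K$.

Now let $1\le j<\phi(\mu)$. Then $t_j>\theta/2$, so $C_j\ge100d\,\theta$. Also $v_j>\theta$, so $u_j<\theta\le C_j/2$ and $y_j\ge C_j/4$. Since $C_j\ge600d\sqrt\varepsilon$ as well, \eqref{eq:loud} follows.
\end{proof}

\subsection{Hidden affine relations}

The purpose of the banks is explained by an interpolation result. Repeated nodes are always counted with multiplicity, in the sense of Hermite interpolation.

\begin{lemma}\label{lem:interp}
Let $\zeta_1,\dots,\zeta_P\in[0,1]$ and $0<r\le1$. Let $\Psi$ be analytic on the union of the closed disks of radius $r$ around these nodes, real at real points, and bounded there by $M$. Then there is $\gamma\in\mathbb R^P$ with $\norm\gamma_1\le2^{6P^2}r^{-P}M$ such that $\Psi(\zeta)-\sum_{i=0}^{P-1}\gamma_i\sqrt{1+ih\zeta}$ vanishes at $\zeta_1,\dots,\zeta_P$.
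\end{lemma}

\begin{proof}
Let $\Pi\Psi$ be the interpolating polynomial of degree less than $P$, and measure polynomials by the $1$-norm of their coefficients. The boundary of the union of the disks has length at most $2\pi Pr$ and distance at least $r$ from each node. By the contour integral formula, a divided difference of order $q$ is at most $PMr^{-q}$ in absolute value. Newton's form of the interpolant then gives
\begin{equation}\label{eq:newton}
\norm{\Pi\Psi}_1\le PM(2/r)^P .
\end{equation}

Let $\beta_q$ be the $q$th derivative of $\sqrt{1+y}$ at $y=0$, and note that $|\beta_q|\ge1/4$. For $0\le q<P$, the integral formula for finite differences gives
\begin{align*}
E_q(\zeta)&\triangleq\frac1{\beta_qh^q}\sum_{i=0}^q(-1)^{q-i}\binom qi\sqrt{1+ih\zeta}\\
&=\zeta^q\int_{[0,1]^q}\bigl(1+h\zeta(\xi_1+\dots+\xi_q)\bigr)^{1/2-q}\,d\xi .
\end{align*}
We have $|(1+y)^{1/2-q}-1|\le4P|y|$ whenever $P|y|\le1/4$. Therefore $|E_q(\zeta)-\zeta^q|\le8P^2h\,2^P$ for $|\zeta|\le2$. Applying \eqref{eq:newton} to this difference with radius one, we get $\norm{\Pi E_q-\zeta^q}_1\le8P^34^Ph\le1/2$.

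The linear map $\kappa\mapsto\sum_q\kappa_q\Pi E_q$ is thus within $1/2$ of the identity. So $\Pi\Psi=\sum_q\kappa_q\Pi E_q$ for some real $\kappa$ with $\norm\kappa_1\le2\norm{\Pi\Psi}_1$. Expanding each $E_q$ in the square roots gives $\gamma$, and
\[
\norm\gamma_1\le4(2/h)^{P-1}\cdot2PM(2/r)^P\le2^{6P^2}r^{-P}M .\qedhere
\]
\end{proof}

We say that a vector $\hat s$ \emph{predicts} $\mu$ if $s(\mu)/2\le\hat s\le2s(\mu)$. This is a weak requirement. By \eqref{eq:near}, it is met by the slacks of every point of $\N(\mu)$.

\begin{lemma}\label{lem:hidden}
Let $1\le j\le K$, and let $\mu_1,\dots,\mu_P\in(0,1]$ all have front less than $j$. Then there is an affine function of the slacks,
\[
\psi=b_{j,d}-\theta-\sum_{i=0}^{P-1}\gamma_ig_i ,
\]
with the following properties.
\begin{enumerate}
\item[(a)] The function $\mu\mapsto\psi(s(\mu))$ vanishes at $\mu_1,\dots,\mu_P$, with multiplicity.
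\item[(b)] If $\phi(\mu)>j$ and $\hat s$ predicts $\mu$, then $\psi(\hat s)\ge6\sqrt\mu$.
\item[(c)] In the case of a global bank, $\norm\gamma_1\le\varepsilon/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $Z_0(\zeta)=\zeta$, $Z_l=\rho^2(\sqrt{1+Z_{l-1}}-1)^2$ and $\Phi=\sqrt{1+Z_d}-1$. By \eqref{eq:gate}, on the trajectory,
\[
b_{j,d}-\theta=\sqrt\mu\,\Phi(\zeta(\mu)),\qquad\text{where }\zeta(\mu)\triangleq y_j(\mu)^2/\mu .
\]
Since $|\sqrt{1+\zeta}-1|\le|\zeta|$ for $|\zeta|<1$, the function $\Phi$ is analytic on the unit disk and $|\Phi(\zeta)|\le|\zeta|^{2^d}$. In particular,
\begin{equation}\label{eq:flat}
|\Phi(\zeta)|\le2^{-32P^2}\qquad\text{for }|\zeta|\le1/2 .
\end{equation}
By \eqref{eq:quiet}, $\zeta(\mu_l)\in[0,1/4]$ for all $l$.

Consider first a local bank. On the trajectory, $g_i=\sqrt\mu\sqrt{1+ih\zeta(\mu)}$. Apply Lemma~\ref{lem:interp} to $\Phi$, with nodes $\zeta(\mu_l)$ and $r=1/4$. Composition with $\zeta(\mu)$ cannot lower the order of a zero, so (a) holds. By \eqref{eq:flat}, $\norm\gamma_1\le1/100$.

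Consider next the global bank. On the trajectory, $g_i=\sqrt{1+ih\mu}$. By Lemma~\ref{lem:front}, $\mu_l>\varepsilon$. Let $r=\varepsilon^2/m^2$, and let $\mu$ be complex with $|\mu-\mu_l|\le r$. Lemma~\ref{lem:tube} continues $u_j$ analytically to the union of these disks, with
\[
|u_j(\mu)/u_j(\mu_l)-1|\le2\varepsilon m^{-3/2}.
\]
Since $u_j(\mu_l)\le C_j+1\le\sqrt m$, we get $|y_j(\mu)-y_j(\mu_l)|\le\varepsilon/m\le\sqrt{\mu_l}/100$. Also $|\mu|\ge0.99\mu_l$, and hence $|\zeta(\mu)|\le1/2$. Apply Lemma~\ref{lem:interp} to $\sqrt\mu\,\Phi(\zeta(\mu))$, with nodes $\mu_l$. This gives (a) and
\[
\norm\gamma_1\le2^{6P^2}(m/\varepsilon)^{2P}\,2^{1-32P^2}.
\]
Here $m<P^4$ and $L<P$, so $\log_2(m/\varepsilon)\le6P$, and (c) follows.

It remains to prove (b). At $\mu$, the signal satisfies \eqref{eq:loud}. Every output is at least its input, and $\rho^d\ge\exp(-1/2)>0.6$. Therefore $b_{j,d}\ge\rho^dy_j-d\theta\ge y_j/2$. For a local bank, $g_i\le2y_j$. For the global bank, $g_i\le2\le2y_j/\sqrt\varepsilon$. In both cases, $\sum_i|\gamma_i|g_i\le y_j/50$. Each of $b_{j,d}$, $\theta$ and $g_i$ is a constant or a nonnegative combination of slacks, so it changes by a factor of at most two when $s(\mu)$ is replaced by $\hat s$. Hence
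\[
\psi(\hat s)\ge y_j/4-2\sqrt\mu-y_j/25\ge0.13\,y_j\ge6\sqrt\mu .\qedhere
\]
\end{proof}

\section{Lower bounds for extrapolation}\label{sec:lower}

The methods in this section are granted exact centering at no cost. Once a method has predicted a barrier parameter, it receives the corresponding point of the trajectory and the derivatives there.

Call a sequence $1=\mu_0>\mu_1>\dots>\mu_{\bar k}>0$ \emph{$P$-admissible} if each $\mu_k$ with $k\ge1$ is predicted by the slacks of some point
\begin{equation}\label{eq:span}
\hat w=\sum_{i<k}\ \sum_{0\le q<n_i}\kappa_{iq}\,\frac{d^qw}{d\mu^q}(\mu_i),\qquad\text{with }\sum_{i<k}n_i\le P\text{ and }\sum_{i:\,n_i>0}\kappa_{i0}=1 .
\end{equation}
The integers $n_i\ge0$ and the real weights $\kappa_{iq}$ may be chosen anew in each step, with full knowledge of the problem and its solution. With $P=p+1$, this covers Taylor extrapolation of order $p$ in any parameter, separate step lengths for the terms, and optimization over their span. It also covers polynomial and Hermite extrapolation from several points.

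\begin{theorem}\label{thm:linear}
There is a constant $m_0$ with the following property. For every even $m\ge m_0$, every $2\le P\le m/5$ and every $5\le L\le m^{1/4}$, there is a convex quadratic program with $m$ inequality constraints, satisfying Assumption~\ref{asm}, on which every $P$-admissible sequence with $\mu_{\bar k}\le\varepsilon$ has
\[
\bar k\ge\frac{\sqrt m\,L}{3200\,(\lceil2\log_2P\rceil+5)} .
\]
\end{theorem}

\begin{proof}
Take the problem of section~\ref{sec:hard}. We show by induction that $\phi(\mu_k)\le k$. This is clear for $k=0$ and for $k>K$. For $1\le k\le K$, apply Lemma~\ref{lem:hidden} with $j=k$, listing each $\mu_i$ with $i<k$ exactly $n_i$ times and adding copies of $\mu_0$ to obtain $P$ nodes. Since $\psi$ is affine, (a) and \eqref{eq:span} give $\psi(\hat s)=0$. Since $\hat s$ predicts $\mu_k$, (b) then gives $\phi(\mu_k)\le k$.

By Lemma~\ref{lem:front}, $\bar k\ge\phi(\mu_{\bar k})=K+1$, and the result follows from \eqref{eq:K}.
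\end{proof}

\begin{corollary}\label{cor:tight}
For $m$, $P$ and $L$ as in Theorem~\ref{thm:linear}, consider the shortest $P$-admissible sequence that reaches $\mu\le\varepsilon$. In the worst case over all problems \eqref{eq:qp} that satisfy Assumption~\ref{asm}, its length is
\[
\Theta\bigl(\sqrt m\,L/\log P\bigr).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:linear}. For $P\le70$, the upper bound is attained by the short-step method, since a Newton step from the trajectory follows the tangent. For $P>70$, apply Lemma~\ref{lem:step} with $p=P-1$, $w=w(\mu)$ and exact solves. The curve $\hat w(t)$ in its proof is then a reparameterization of the barrier trajectory. By the chain rule, $w_+$ has the form \eqref{eq:span}. The number of steps is that of Theorem~\ref{thm:upper}.
\end{proof}

When the weights are unrestricted, the base points must be restricted in some way. From the point $w(\mu)-\delta(w(\mu')-w(\mu))$, the Newton step toward $w(\mu)$ multiplied by $1/\delta$ ends within $O(\delta)$ of $w(\mu')$. A freely chosen point of $\N(\mu)$ could thus encode the solution, and exact centering rules this out.

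Componentwise rational approximation is not of the form \eqref{eq:span}. To cover it, define a \emph{predictor of order $p$} as follows. It knows $m$, $n$ and $\varepsilon$, and it receives $w(1)$ and the first $p$ derivatives at $\mu=1$. In each iteration, it proposes $\mu\in(0,1]$ and $\hat s\in\mathbb R^m$ as an arbitrary deterministic function of everything received so far. If $\hat s$ predicts $\mu$, the proposal is accepted, and the predictor receives $w(\mu)$ and the first $p$ derivatives there. Otherwise, it learns only that the proposal was rejected. It has no other access to the problem.

\begin{theorem}\label{thm:nonlinear}
Let $m\ge m_0$ be even, $5\le L\le m^{1/4}$ and $(p+1)L\le\sqrt m$. For every predictor of order $p$, there is a convex quadratic program with $m$ inequality constraints, satisfying Assumption~\ref{asm}, on which $\Omega(\sqrt m\,L/\log m)$ iterations are needed until a value $\mu\le\varepsilon$ is accepted.
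\end{theorem}

\begin{proof}
Use the construction with $P=\lfloor m/5\rfloor$, which has a global bank. By \eqref{eq:K}, $K(p+1)\le P$. The input of probe $k$ will be fixed in iteration $k$. We keep a list of parameters, initially containing only $\mu=1$. Before iteration $k\le K$, the list has at most $k$ entries, all with front less than $k$.

Let $(\mu,\hat s)$ be the proposal in iteration $k$. Let $\psi_k$ be given by Lemma~\ref{lem:hidden} with $j=k$, where each listed parameter is taken $p+1$ times and copies of $1$ are added to obtain $P$ nodes. Give probe $k$ the input $\pm\psi_k/2$, with the sign chosen as follows.

If $\phi(\mu)>k$, then $\psi_k(s(\mu))\ge6\sqrt\mu$. The slack $u=a+\sqrt{a^2+\mu}$ of the probe is then at least $6\sqrt\mu$ for one sign and at most $\sqrt\mu/6$ for the other. Choose a sign for which $\hat s$ does not predict $\mu$, and reject. If $\phi(\mu)\le k$, choose either sign and add $\mu$ to the list. Answer according to the current problem, in which the later probes still have input zero.

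By Lemma~\ref{lem:convex} and Lemma~\ref{lem:hidden}(c), the problem obtained after $K$ iterations is convex and satisfies Assumption~\ref{asm}. We check that all answers are correct for it. On the trajectory, changing the input of a probe changes no slack outside that probe, so the rejections remain valid. The input of probe $k$ has a zero of order at least $p+1$ at every parameter listed before iteration $k$. At those parameters, its slacks therefore have the same values and first $p$ derivatives as with input zero. Finally, on the trajectory, $x$ and $\lambda$ are linear functions of the slacks, and these functions do not depend on the inputs of the probes.

Thus every parameter accepted in the first $K$ iterations has front at most $K$, and so exceeds $\varepsilon$. The bound follows from \eqref{eq:K}.
\end{proof}

By Theorem~\ref{thm:upper}, this bound is tight whenever $p$ is at least a fixed positive power of $m$.

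\section{Discussion and future research}

The order of extrapolation has very different local and global effects. Near a regular solution, each additional solve raises the attainable order of convergence by one \cite{HF25}. In the worst case, the order must be squared to halve the number of factorizations. Both bounds come from the same mechanism. The trajectory is analytic in a sector of opening $\Theta(1/\sqrt m)$, so $p$ derivatives determine it accurately over about $\log p$ short steps. A chain of $O(\log p)$ squarings hides an event from $p$ derivatives, and delays that event by only $O(\log p)$ short steps.

The upper bound counts factorizations, and its total number of solves is larger than that of the short-step method. The constants have not been optimized, and no numerical experiments have been made. Since \eqref{eq:rec} differs from the usual recurrence only in the scalars $\tau_q$, an adaptive choice of $\alpha$ and $\sigma$ could be tested in existing solvers.

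The lower bounds use a quadratic objective and exactly centered base points. It remains open whether they hold for linear programs, and whether Theorem~\ref{thm:nonlinear} extends to predictors that also receive derivatives along trajectories through uncentered points. For nonlinear constraints, the method of section~\ref{sec:step} would require an analogue of Lemma~\ref{lem:tube} with constants independent of the data. Convex quadratic constraints are a natural first case.

\end{document}
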